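# A SHORT PROOF OF CONSISTENCY FOR REDUCED-RANK MODEL-BASED CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced-rank model-based clustering fits a Gaussian mixture to a projection of the data and selects variables with an adaptive group Lasso penalty. Yang, Wang and Ma stated its estimation and selection consistency, arguing through the Fisher information and optimality conditions on the Stiefel manifold. In this paper both results are derived from one observation: at the unpenalized estimator, the penalty is at most the data dimension. Estimation consistency follows without derivatives or moment conditions, and exact sparsity follows from Taylor's formula in one variable. The conclusions and the range of the tuning parameter are the original ones. Two properties that the original paper asserts in its text are listed here as hypotheses. Counterexamples show that its theorems are false under its numbered assumptions alone.

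*Mathematics subject classification:* 62H30, 62F12.

*Key words:* Adaptive group Lasso, Clustering, Consistency, Gaussian mixture model, Reduced-rank model.

## 1. Introduction

Model-based clustering identifies clusters with the components of a fitted mixture distribution [7]. A Gaussian mixture in dimension $p$ has of order $p^2$ parameters, so some reduction is needed when $p$ is large. Yang, Wang and Ma [13] fit the mixture to a projection $\mathbf B^T\mathbf X$ and penalize the rows of $\mathbf B$ by a group Lasso [14] with adaptive weights [15]. Their main results, Theorems 4.1 and 4.2, say that the estimator is consistent and recovers the informative variables.

The usual route to such results is that of [6]. One proves that the penalized estimator is $\sqrt n$-consistent, expands the score at that estimator, and compares orders of magnitude in the optimality conditions. Under manifold constraints, [5] does this for sufficient dimension reduction, and [4] treats reduced-rank regression. The proof in [13], the only one we know for the present model, also takes this route. For least squares, [1] obtains a deterministic comparison between the adaptive Lasso and the unpenalized estimator. This is the closest precedent for our starting point.

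In this paper, the penalized estimator is compared with the unpenalized one through a single inequality, (3.1) below. Estimation consistency then needs no expansion and no information matrix. Selection consistency needs no optimality conditions on a manifold, no expansion of the score, and no rate for the penalized estimator. Only the classical rate of the unpenalized estimator is used, and its proof is included.

The hypotheses require care. Besides its two numbered assumptions, [13] asserts that the unpenalized estimator of $\mathbf B$ is consistent (Section 2.2 there) and that the information matrix is bounded and positive definite (Section 4 there). Its proofs use both. Neither is automatic, because the criterion scores different data for different $\mathbf B$ and so is not a likelihood for $\mathbf X$. **Under the two numbered assumptions alone, both theorems are false.** We therefore count these assertions as hypotheses. The first suffices for estimation consistency, and the second is needed only for rates and selection.

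Section 2 recalls the model, Section 3 states the results, and Section 4 summarizes them. Appendix A contains the proofs. Appendix B contains the counterexamples, on which the proofs do not depend.

## 2. Reduced-rank Model-based Clustering

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of $\mathbf X\in\mathbb R^p$. We take $\mathbf X$ to have a density, as the likelihood framework of [13] presumes. As in the proofs there, the dimension $p$, the rank $r$ and the number of components $K$ are fixed. Norms are Euclidean, and "w.h.p." means with probability tending to one.

### 2.1. Reduced-rank Gaussian mixture model

A parameter is $\Theta=(\mathbf B,\pi_k,\boldsymbol\mu_k,\boldsymbol\Sigma_k)_{k\le K}$, where $\mathbf B$ is $p\times r$ with $\mathbf B^T\mathbf B=\mathbf I_r$ and $(\pi_k)$ is a probability vector. The model says that

$$\mathbf B^T\mathbf X\sim\sum_{k=1}^K\pi_kN_r(\boldsymbol\mu_k,\boldsymbol\Sigma_k)\tag{2.1}$$

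at a true value $\Theta^*$. With $\phi$ the Gaussian density, put

$$h_\Theta(\mathbf x)=-\log\sum_{k=1}^K\pi_k\phi(\mathbf B^T\mathbf x;\boldsymbol\mu_k,\boldsymbol\Sigma_k),\qquad L(\Theta)=\sum_{i=1}^nh_\Theta(\mathbf x_i),\qquad R(\Theta)=Eh_\Theta(\mathbf X).$$

A *rotation* replaces $(\mathbf B,\boldsymbol\mu_k,\boldsymbol\Sigma_k)$ by $(\mathbf B\Gamma,\Gamma^T\boldsymbol\mu_k,\Gamma^T\boldsymbol\Sigma_k\Gamma)$, with $\Gamma$ orthogonal. Rotations and relabelings of the components preserve $h_\Theta$, the norms of the rows $\mathbf B_j$, and distances between parameters.

### 2.2. Penalized criterion

Let $\widetilde\Theta$ be the unpenalized minimizer of $L$, called the *pilot*. For $\lambda_n>0$, the penalized criterion is

$$l_p(\Theta)=L(\Theta)+\lambda_nJ(\mathbf B),\qquad J(\mathbf B)=\sum_{j=1}^p\frac{\|\mathbf B_j\|}{\|\widetilde{\mathbf B}_j\|},$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. In particular, $J(\widetilde{\mathbf B})\le p$.

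## 3. Asymptotic Theory

The two numbered assumptions of [13] involve positive constants $c_1,c_2,c_3$.

**Assumption 1.** Every mean satisfies $\|\boldsymbol\mu_k\|\le c_1$.

**Assumption 2.** The eigenvalues of every $\boldsymbol\Sigma_k$ lie in $[c_2,c_3]$.

They define a compact parameter space $\Omega\ni\Theta^*$, on which $h_\Theta(\mathbf x)$ is jointly continuous and bounded below. The value $R(\Theta^*)$ is finite by (2.1), although $R$ may be $+\infty$ elsewhere. The equivalent true parameters form the compact set

$$\mathcal T=\{\Theta\in\Omega:\ \mathbf B\mathbf B^T=\mathbf B^*\mathbf B^{*T}\text{ and (2.1) holds}\}.$$

On $\mathcal T$ we have $h_\Theta=h_{\Theta^*}$ and $\|\mathbf B_j\|=\|\mathbf B_j^*\|$. Write $d(\Theta,\mathcal T)$ for the distance to this set.

To cover both global and local fitting, fix $0<\rho\le\infty$ and let $\mathcal N=\{\Theta\in\Omega:d(\Theta,\mathcal T)\le\rho\}$. Let $\widetilde\Theta$ and $\widehat\Theta$ be any measurable minimizers of $L$ and $l_p$ over $\mathcal N$. Since $l_p(\widehat\Theta)\le l_p(\widetilde\Theta)$,

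$$\big\{L(\widehat\Theta)-L(\widetilde\Theta)\big\}+\lambda_nJ(\widehat{\mathbf B})\le p\lambda_n,\tag{3.1}$$

and both terms on the left are nonnegative.

The next condition is part of the definition of the penalty in [13].

**Assumption 3.** The pilot projection is consistent: $\widetilde{\mathbf B}\widetilde{\mathbf B}^T\xrightarrow{p}\mathbf B^*\mathbf B^{*T}$.

**Theorem 3.1.** *(Estimation consistency) Suppose that Assumptions 1–3 hold and $\lambda_n/\sqrt n\to0$. Then $d(\widehat\Theta,\mathcal T)\xrightarrow{p}0$, and w.h.p. $\widehat\Theta$ is a local minimizer of $l_p$ on $\Omega$.*

This is Theorem 4.1 of [13], with no condition on the information matrix. If the bounds in Assumptions 1 and 2 are strict on $\mathcal T$, then w.h.p. they are inactive at $\widehat\Theta$, which is thus also a local minimizer without them.

For rates, [13] takes the score to be centered with finite variance, and the normalized Hessian to have a positive definite limit. Since $R$ is constant along rotations, definiteness is possible only transversally to $\mathcal T$. We state the condition in that form, with the integrability made explicit.

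**Assumption 4.** The true components are distinct and have positive weights. Both $\mathbf X$ and the score $\nabla h_{\Theta^*}(\mathbf X)$ are square integrable, and the Hessians $\nabla^2h_\Theta(\mathbf X)$ have an integrable envelope on a Euclidean ball about $\Theta^*$. For some $c_4>0$ and all $\Theta\in\Omega$ near $\mathcal T$,

$$R(\Theta)-R(\Theta^*)\ge c_4\,d(\Theta,\mathcal T)^2.$$

The integrability holds whenever $E\|\mathbf X\|^4<\infty$, because near $\Theta^*$ the score is $O(1+\|\mathbf x\|^2)$ and the Hessian is $O(1+\|\mathbf x\|^4)$.

**Proposition 3.1.** *(Rates) Under Assumptions 1, 2 and 4, Assumption 3 holds for all sufficiently small $\rho$. Under Assumptions 1–4 and $\lambda_n/\sqrt n\to0$, both $d(\widetilde\Theta,\mathcal T)$ and $d(\widehat\Theta,\mathcal T)$ are $O_p(n^{-1/2})$.*

Thus, for local fitting, the regularity used in [13] makes Assumption 3 automatic. The rate for $\widehat\Theta$ is remarked on in [13] and is included only for completeness.

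**Theorem 3.2.** *(Variable selection consistency) Let the nonzero rows of $\mathbf B^*$ be those with $j\le p_0$. Suppose that Assumptions 1–4 hold, $\lambda_n/\sqrt n\to0$ and $\lambda_n\to\infty$. Then*

$$P\big(\{j:\widehat{\mathbf B}_j\ne0\}=\{1,\dots,p_0\}\big)\to1.$$

*Assumption 4 may be replaced by the weaker condition*

$$E\|\mathbf X\|^2<\infty\quad\text{and}\quad n\|\widetilde{\mathbf B}_j\|^2=o_p(\lambda_n)\ \text{ for }j>p_0.\tag{3.2}$$

This is Theorem 4.2 of [13], for the same estimator as in Theorem 3.1. Appendix B shows that Assumption 3 cannot be dropped from Theorem 3.1, nor Assumption 4 from Theorem 3.2.

## 4. Summary

The penalized estimator minimizes the unpenalized criterion to within $p\lambda_n$. A tolerance of $o(\sqrt n)$ is too small to separate it from a consistent pilot, which gives estimation consistency. If it retained a non-informative row, then enlarging that row slightly would give a better fit than the pilot, which is impossible. This gives selection consistency. The case of growing $p$ is not treated here.

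## Appendix A: Technical Proofs

Step 1 of the first proof is Wald's argument [11], applied to a set of equivalent parameters as in [10]. Step 2 shows that almost-minimizers with tolerance $o(\sqrt n)$ stay near the minimizer. That phenomenon is due to [2], for Donsker classes. We obtain it without empirical process theory by perturbing a few observations, in the spirit of the coupling method of [3].

**Lemma A.1.** *Let $A$ be an event invariant under permutations of the sample, and let $q=P(\mathbf X\in S)>0$. For $m<n$,*

$$|P(A\mid \mathbf x_1,\dots,\mathbf x_m\in S)-P(A)|\le m/\sqrt{(n-m)q}.$$

*Proof.* Let $N$ count the observations in $S$. By symmetry, $P(A\mid\mathbf x_1\in S)=E[1_AN/(nq)]$. This differs from $P(A)$ by at most $E|N/(nq)-1|\le(nq)^{-1/2}$. When $k$ observations are held fixed, $A$ is still symmetric in the other $n-k$. So we may impose the $m$ conditions one at a time and add the errors. □

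**Proof for Theorem 3.1:**

Say that an estimator *avoids* $\Theta'$ if w.h.p. it lies outside some fixed neighborhood of $\Theta'$. By compactness, an estimator that avoids every $\Theta'\in\mathcal N\setminus\mathcal T$ is consistent.

*Step 1: the whole pilot $\widetilde\Theta$ is consistent.* Let $\Theta'\in\mathcal N\setminus\mathcal T$. If $\mathbf B'$ and $\mathbf B^*$ have different column spaces, then $\widetilde\Theta$ avoids $\Theta'$ by Assumption 3. Otherwise $R(\Theta')-R(\Theta^*)$ is the Kullback–Leibler divergence between two different densities for $\mathbf B'^T\mathbf X$, so it is positive. By monotone convergence, $E\inf_{\Theta\in U}h_\Theta(\mathbf X)>R(\Theta^*)$ for a small neighborhood $U$ of $\Theta'$. The law of large numbers gives $\inf_UL>L(\Theta^*)$ w.h.p., so again $\widetilde\Theta$ avoids $\Theta'$.

*Step 2: $\widehat\Theta$ is consistent.* Let $\Theta'\in\mathcal N\setminus\mathcal T$. The function $h_{\Theta'}-h_{\Theta^*}$ is not constant on the support of $\mathbf X$. If it were, it would be constant on $\mathbb R^p$ by analyticity. As $h_\Theta$ is bounded on the line $\mathbb R\mathbf v$ exactly when $\mathbf B^T\mathbf v=0$, the two column spaces would agree. The two mixtures would then give proportional, hence equal, densities for $\mathbf B'^T\mathbf X$, forcing $\Theta'\in\mathcal T$.

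By continuity, there are therefore numbers $a<b$, balls $S,S'$ of positive probability, and compact neighborhoods $U$ of $\Theta'$ and $V$ of $\mathcal T$ in $\mathcal N$, such that

$$h_{\Theta_1}-h_{\Theta_2}\le a\ \text{ on }S,\qquad h_{\Theta_1}-h_{\Theta_2}\ge b\ \text{ on }S'\qquad(\Theta_1\in U,\ \Theta_2\in V).$$

Put $D=\min_UL-\min_VL$. By Step 1, $D\ge0$ w.h.p. By (3.1), $\widehat\Theta\in U$ implies $D\le p\lambda_n$.

Take $m=\lfloor p\lambda_n/(b-a)\rfloor+1=o(\sqrt n)$, and let $D_0$ be $D$ computed without the first $m$ observations. If those observations lie in $S$, then $D\le D_0+ma$. If they lie in $S'$, then $D\ge D_0+mb$. Since $D_0$ is independent of them and $m(b-a)>p\lambda_n$,

$$P(D>p\lambda_n\mid\mathbf x_1,\dots,\mathbf x_m\in S')\ \ge\ P(D_0\ge-ma)\ \ge\ P(D\ge0\mid\mathbf x_1,\dots,\mathbf x_m\in S).$$

Lemma A.1 removes both conditionings at a cost of $o(1)$. Hence $D>p\lambda_n$ w.h.p., and $\widehat\Theta$ avoids $\Theta'$.

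Finally, $d(\widehat\Theta,\mathcal T)<\rho$ w.h.p., and on that event $\widehat\Theta$ is a local minimizer on $\Omega$. □

**Proof for Proposition 3.1:**

This is the classical quadratic bound, as in [6, 13]. A finite Gaussian mixture determines its distinct components and their positive weights up to order [12]. So $\mathcal T$ consists of the rotations and relabelings of $\Theta^*$. Given $\Theta$, we may apply such a symmetry and assume that $\|\Theta-\Theta^*\|=d(\Theta,\mathcal T)=:d$.

Let $G=L-nR$. Chebyshev's inequality gives $\nabla G(\Theta^*)=O_p(\sqrt n)$. Averages of i.i.d. continuous functions on a compact set, with an integrable envelope, converge uniformly to their mean [9, Theorem 2]. Thus $\nabla^2G=o_p(n)$ uniformly on a ball about $\Theta^*$. By Taylor's formula there is $\rho_0>0$ such that, uniformly for $d\le\rho_0$,

$$L(\Theta)-L(\Theta^*)\ge(c_4-o_p(1))\,nd^2-O_p(\sqrt n)\,d.$$

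At $\widetilde\Theta$ the left side is nonpositive. Hence $d(\widetilde\Theta,\mathcal T)=O_p(n^{-1/2})$, provided that this distance is at most $\rho_0$ w.h.p. The proviso is automatic if $\rho\le\rho_0$, and under Assumption 3 it follows from Step 1.

At $\widehat\Theta$, which is consistent by Theorem 3.1, the left side is at most

$$\lambda_n\{J(\mathbf B^*)-J(\widehat{\mathbf B})\}\le\lambda_n\sum_{j\le p_0}d/\|\widetilde{\mathbf B}_j\|=o_p(\sqrt n)\,d.$$

The same rate follows. □

The last proof rests on the familiar fact that a small nonnegative function with second derivative bounded above cannot be steep (compare [8]). It also uses the bound

$$\Big(-\log\sum_k\pi_ke^{-f_k}\Big)''\le\max_kf_k''\tag{A.1}$$

for smooth functions $f_k$ of one variable. This holds because the left side is the mean of the $f_k''$ minus the variance of the $f_k'$, under weights proportional to $\pi_ke^{-f_k}$.

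**Proof for Theorem 3.2:**

By Proposition 3.1 it suffices to work under (3.2). The rows $j\le p_0$ of $\widehat{\mathbf B}$ are nonzero w.h.p. by Theorem 3.1. Fix $j>p_0$ and put $\varepsilon=\|\widetilde{\mathbf B}_j\|$. W.h.p.,

$$p\varepsilon\le\tfrac12\qquad\text{and}\qquad d(\widehat\Theta,\mathcal T)+4p\varepsilon<\rho.$$

Work on this event, and suppose that $\widehat{\mathbf B}_j\neq0$.

By (3.1), $J(\widehat{\mathbf B})\le p$, so $0<\|\widehat{\mathbf B}_j\|\le p\varepsilon$. After a rotation, $\widehat{\mathbf B}_j=(\sin\alpha,0,\dots,0)$ with $0<\alpha\le\pi/6$. The first column of $\widehat{\mathbf B}$ is then $\mathbf v\cos\alpha+\mathbf e_j\sin\alpha$, where $\mathbf v$ is a unit vector orthogonal to the coordinate vector $\mathbf e_j$. The other columns are orthogonal to both $\mathbf e_j$ and $\mathbf v$. Replacing $\alpha$ by $t$ in the first column, and changing nothing else, gives a unit-speed curve $\Theta(t)$ in $\Omega$. It stays in $\mathcal N$ for $|t-\alpha|\le4p\varepsilon$.

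Along this curve, row $j$ has norm $|\sin t|$. Any other row $s$ has norm $(v_s^2\cos^2t+C_s)^{1/2}$ with a constant $C_s\ge0$. This norm either vanishes identically or has logarithmic derivative at least $-\tan\alpha$ at $t=\alpha$. Therefore

$$\frac{dJ}{dt}\Big|_{t=\alpha}\ge\frac{\cos\alpha}{\varepsilon}-p\tan\alpha\ge\frac{\cos\alpha-\frac12\tan\alpha}{\varepsilon}\ge\frac1{2\varepsilon}.$$

Let $g(t)=L(\Theta(t))-L(\widetilde\Theta)$. Then

$$g(\alpha)\le p\lambda_n,\qquad g'(\alpha)\le-\frac{\lambda_n}{2\varepsilon},\qquad g''\le M:=\frac1{c_2}\sum_{i=1}^n\big(2\|\mathbf x_i\|^2+c_1\|\mathbf x_i\|\big).$$

The first bound comes from (3.1). The second holds because $g+\lambda_nJ$ has a local minimum at $\alpha$. For the third, apply (A.1) to $f_k=-\log\phi(\mathbf y;\widehat{\boldsymbol\mu}_k,\widehat{\boldsymbol\Sigma}_k)$ with $\mathbf y=\mathbf B(t)^T\mathbf x_i$. Here

$$f_k''=\mathbf y'^T\widehat{\boldsymbol\Sigma}_k^{-1}\mathbf y'+(\mathbf y-\widehat{\boldsymbol\mu}_k)^T\widehat{\boldsymbol\Sigma}_k^{-1}\mathbf y'',$$

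and $\mathbf y,\mathbf y',\mathbf y''$ all have norm at most $\|\mathbf x_i\|$.

Since $\widetilde\Theta$ minimizes $L$ on $\mathcal N$, Taylor's formula gives

$$0\le g(\alpha+4p\varepsilon)\le p\lambda_n-2p\lambda_n+8p^2M\varepsilon^2.$$

Thus $\widehat{\mathbf B}_j\ne0$ forces $\lambda_n\le8pM\varepsilon^2$. But (3.2) gives $M=O_p(n)$ and $M\varepsilon^2=o_p(\lambda_n)$. Hence $\widehat{\mathbf B}_j=0$ w.h.p. □

## Appendix B: Counter Examples for Weaker Assumptions

Both examples have $p=2$, $r=1$, $c_1=4$, $c_2=1/2$ and $c_3=2$. In both, Assumptions 1 and 2 hold strictly on $\mathcal T$.

**Example B.1 (Assumptions 1 and 2 do not give estimation consistency).** Let $K=2$, $\mathbf B^*=\mathbf u^*=(1,1)^T/\sqrt2$ and $\mathbf v^*=(-1,1)^T/\sqrt2$. Put $\mathbf X=Y\mathbf u^*+Z\mathbf v^*$, where $Y\sim\frac12N(-3,1)+\frac12N(3,1)$, and $Z$ is independent of $Y$ and uniform on $[-1,1]$.

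Take $\Theta$ near $\mathcal T$. Write $\mathbf u$ for its projection vector, $\mathbf v$ for a unit vector orthogonal to $\mathbf u$, and $e^{-\psi}$ for its mixture density. Along the curve $\Theta(t)=(\mathbf u\cos t+\mathbf v\sin t,\ \pi_k,\ \mu_k\cos t,\ \Sigma_k\cos^2t)$,

$$h_{\Theta(t)}(\mathbf x)=\log\cos t+\psi(\mathbf u^T\mathbf x+\mathbf v^T\mathbf x\tan t).\tag{B.1}$$

By (A.1), $\psi''\le2$. So the second derivative of $L$ at $t=0$ is at most $-n+2\sum_i(\mathbf v^T\mathbf x_i)^2$. The sample second-moment matrix converges and $EZ^2=1/3$. Hence w.h.p. this bound is negative for all $\Theta$ in a fixed neighborhood of $\mathcal T$.

Both entries of $\mathbf u$ are nonzero there, so the penalty, if finite, has second derivative $-J(\mathbf u)\le0$. Thus w.h.p. $l_p$ has no local minimizer of finite value in that neighborhood, whatever the weights and $\lambda_n$.

The failure comes from the small variance of $Z$. Replace $Z$ by $\sigma Z$, and allow any orthonormal pair $\mathbf u^*,\mathbf v^*$, including a sparse one. Use $t$ and the parameters of $\psi$ in (B.1), with $\mathbf u=\mathbf u^*$, as local coordinates. Since $EZ=0$, at the truth $R$ has zero gradient and a block diagonal Hessian. One block is $\sigma^2E\psi'(Y)^2/3-1$. The other is the Fisher information of the univariate mixture, which is positive definite because the functions $y^ie^{-(y\pm3)^2/2}$, $0\le i\le2$, are linearly independent. So Assumption 4 holds for large $\sigma$.

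**Example B.2 (Assumptions 1–3 do not give selection consistency).** Let $K=1$, $\rho=\infty$ and $\mathbf B^*=\mathbf e_1$. Put $\mathbf X=(Y,\xi\,w(Y))^T$, where $Y$ and $\xi$ are independent standard normal variables and $w(y)^2=e^{y^2/2}/(1+y^2)$. Then

$$Ew(Y)^2=\sqrt{\pi/2}\in(1,2),\qquad EY^2w(Y)^2=\infty.$$

The sample covariance matrix $\mathbf W$, with divisor $n$, tends to $\operatorname{diag}(1,\sqrt{\pi/2})$. W.h.p., for every unit vector $\mathbf u$, the only local minimizer of $L$ in $(\mu,\Sigma)$ is $(\mathbf u^T\bar{\mathbf x},\mathbf u^T\mathbf W\mathbf u)$. Its value is $\frac n2\log(\mathbf u^T\mathbf W\mathbf u)$ plus a constant.

So $\widetilde{\mathbf B}$ is an eigenvector for the smaller eigenvalue $\nu$ of $\mathbf W$, and Assumption 3 holds. The eigenvector equation $(W_{22}-\nu)\widetilde B_2=-W_{12}\widetilde B_1$ gives $|\widetilde B_2|\ge|W_{12}|$ w.h.p.

Suppose that a local minimizer of $l_p$ has $\mathbf B=\pm\mathbf e_1$. The one-sided derivatives along $\mathbf u=\pm(\cos t,\sin t)^T$ give $n|W_{12}|/W_{11}\le\lambda_n/|\widetilde B_2|$. W.h.p. this forces

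$$nW_{12}^2\le2\lambda_n.\tag{B.2}$$

However, given $Y_1,\dots,Y_n$, the variable $\sqrt nW_{12}$ is centered normal with variance

$$\frac1n\sum_i(Y_i-\bar Y)^2w(Y_i)^2\ge\frac1n\sum_i\Big(\frac{Y_i^2}2-\bar Y^2\Big)w(Y_i)^2\to\infty\quad\text{a.s.}$$

Hence $nW_{12}^2\xrightarrow{p}\infty$. If $\lambda_n\to\infty$ slowly enough, then $\lambda_n/\sqrt n\to0$ and (B.2) fails w.h.p. For such $\lambda_n$, w.h.p. no local minimizer selects the correct variables.
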